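# Exponential Turnpike Properties for Linear-Quadratic Problems with Dynamic Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study here-and-now control of a controllable linear system in discrete time. The cost is quadratic in the expected values, and the whole random trajectory must stay in a compact convex set with probability at least $p_T$. The additive noise is stationary, with positive log-concave densities and exponentially fading memory. We attach an exit rate to each steady state and suppose that $-T^{-1}\ln p_T$ exceeds the infimum of these rates by a fixed margin. Then, away from the ends of the time interval, the optimal expected states and controls are exponentially close to a steady state, which lies within $O(1/T)$ of the solution of a static problem. For independent noise of this class, and for nondegenerate Gaussian noise with exponentially decaying covariances, this covers the probability levels of Gugat, Heitsch and Henrion. In these cases their summed estimate becomes a pointwise exponential one, and their a priori hypotheses on the optimal solutions are removed. For such Gaussian noise and a system matrix without eigenvalues of modulus one, the exponential estimate is uniform over all feasible levels. Examples show that the order $1/T$ is sharp and that the spectral condition cannot be omitted.

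**Keywords:** Probabilistic constraints, here-and-now decision, exponential turnpike, exit rate, log-concavity.

**2020 Mathematics Subject Classification:** 90C15, 90C25, 90C31, 49N10.

## 1. Introduction

Solutions of optimal control problems over long horizons often spend most of their time near a steady state. For deterministic systems this turnpike phenomenon is well understood, see [6, 8] and the survey [17]. Stochastic versions with adapted controls are studied in [12, 13, 15].

A joint probabilistic constraint asks that the entire trajectory remain in a set $F$ with probability at least $p_T$. It is a natural model for the operation of a reservoir. The logarithm of this probability couples all time steps and is not a sum of stage costs, so the usual turnpike theorems do not apply directly.

The closest earlier work is by Gugat, Heitsch and Henrion [9], and we know of no later result that sharpens it. They consider the system $l_t=Al_{t-1}+Bx_t+\xi_t$ with $A$ symmetric positive definite, $B$ invertible and log-concave noise. The levels are $p_T=\zeta^Tp_{\max}(T)$, where $\zeta\in(0,1)$ and $p_{\max}(T)$ is the largest attainable probability. Their main result [9, Theorem 3.8] is the bound
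$$\sum_{t=0}^T\|\mathbb El_t-\mathbb E\hat l_t\|^2\le C,$$
with a similar bound for the controls. Here $\hat l$ solves a penalized problem with free endpoints. This reference trajectory varies in time and depends on $T$ and, through a multiplier, on $l_0$. The theorem has three hypotheses on the unknown optimal solutions: two uniform bounds on expected states and a lower bound on a conditional probability [9, (38), (49), (39)]. Only the last is verified there, for independent Gaussian noise and assuming the first. Verification from the problem data is left open.

We improve this theorem as follows. Let $(A,B)$ be any controllable pair with $B$ injective, and let $F$ be compact and convex with interior points. Suppose that the noise is either i.i.d. with a positive log-concave density, or stationary, nondegenerate and Gaussian with exponentially decaying covariances. For the levels of [9] and large $T$ we prove, with no hypothesis on the solutions,
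$$\|\mathbb El_t-\mathbb E\hat l_t\|\le C(\rho^t+\rho^{T-t}),\qquad \|\mathbb El_t-\bar a\|\le C\Big(\rho^t+\rho^{T-t}+\frac1T\Big)$$
with $\rho<1$ (Theorem 3.10). The point $\bar a$ is a single steady state, independent of $T$ and $l_0$. It solves a static problem in which the probabilistic constraint becomes a bound on an *exit rate*. This is a special case of our main result, Theorem 3.7. That theorem treats stationary noise with positive log-concave densities and exponentially fading memory, under a margin condition on the level.

In the Gaussian case, if $A$ has no eigenvalue of modulus one, an exponential steady-state turnpike holds uniformly for all levels up to $p_{\max}(T)$ (Theorem 3.11). Without this spectral condition, the factor $\zeta^T$ cannot in general be replaced by any subexponential factor (Proposition 4.1).

Positivity, stationarity and fading memory are not assumed in [9, Theorem 3.8]. They replace its a priori hypotheses, and they hold both in the case verified there and in the numerical examples of that paper. Noise with bounded support is not covered here.

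The penalty formulation and the Slater argument for the multiplier are taken from [9]. Our main additional step is to show that the second derivatives of the log-probability decay exponentially off the diagonal. For this we use the coupling method for chains with complete connections [3]. We then apply exponential weights in the manner of Combes and Thomas [5]; related arguments for locally coupled control problems appear in [8, 14]. An error of order $1/T$ is known from deterministic problems with integral constraints [16].

Section 2 sets up the problem. Section 3 analyses the probability function, proves the turnpike results and verifies the assumptions. Section 4 gives examples, and Section 5 concludes.

## 2. The optimal control problem

Consider the recursion
$$l_t=Al_{t-1}+Bx_t+\xi_t\qquad(t=1,\dots,T)\tag{1}$$
with states $l_t\in\mathbb R^n$, a deterministic initial state $l_0$ and deterministic controls $x_t$. The following two assumptions are in force throughout.

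**(S)** The pair $(A,B)$ is controllable and $B$ is injective. The set $F\subset\mathbb R^n$ is compact and convex with nonempty interior.

**(N)** The process $(\xi_t)$ is stationary, and $(\xi_1,\dots,\xi_k)$ has a log-concave density $f_k>0$ on $\mathbb R^{nk}$ for every $k$. Put $f_0=1$ and
$$g_k(e_1,\dots,e_k)=\ln f_k(e_1,\dots,e_k)-\ln f_{k-1}(e_1,\dots,e_{k-1}).$$
For every $R>0$ there are $L>0$ and $\theta\in(0,1)$ such that
$$|g_{k+1}(e_0,e_1,\dots,e_k)-g_k(e_1,\dots,e_k)|\le L\theta^k\qquad(k\ge1,\ \|e_i\|\le R).$$

Thus the conditional density of the present noise depends only weakly on the remote past. In Section 3.4 we verify (N) in two cases.

**(I)** The $\xi_t$ are i.i.d. with a positive log-concave density.

**(G)** The process $(\xi_t)$ is stationary and Gaussian, and $\|\operatorname{Cov}(\xi_s,\xi_t)\|$ decays exponentially in $|s-t|$. The covariance matrices $\Sigma_T$ of $(\xi_1,\dots,\xi_T)$ satisfy $\Sigma_T\succeq c_\Sigma I$ with $c_\Sigma>0$ independent of $T$.

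As in [9], a desired pair with $l^{(\delta)}=Al^{(\delta)}+Bx^{(\delta)}+\mathbb E\xi_1$ is given. We translate states, controls, noise and $F$ so that $l^{(\delta)}=0$, $x^{(\delta)}=0$ and $\mathbb E\xi_1=0$. We do not require $l^{(\delta)}\in F$.

Write $\alpha_t=\mathbb El_t$. Then $l_t=\alpha_t+Z_t$, where $Z_0=0$ and $Z_t=AZ_{t-1}+\xi_t$. The controls are determined by $Bx_t=\alpha_t-A\alpha_{t-1}$, so we optimize over paths in
$$\mathcal A_T=\{(\alpha_0,\dots,\alpha_T):\alpha_t-A\alpha_{t-1}\in\operatorname{ran}B\},\qquad \mathcal A_T(l_0)=\{\alpha\in\mathcal A_T:\alpha_0=l_0,\ \alpha_T=0\}.$$
For $\gamma>0$ and $\lambda\in[0,1]$ define
$$J_T(\alpha)=\sum_{t=0}^T\|\alpha_t\|^2+\gamma\sum_{t=1}^T\|\alpha_t-A\alpha_{t-1}\|^2,\qquad \varphi_T(\alpha)=\mathbb P(\alpha_t+Z_t\in F,\ 1\le t\le T),$$
$$\Phi_T=-\ln\varphi_T,\qquad V_{T,\lambda}=\lambda J_T+(1-\lambda)\Phi_T.$$
The three problems of [9] are
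$$\begin{aligned}\mathbf P(T,l_0,p):&\quad\min J_T(\alpha)\ \text{ subject to }\alpha\in\mathcal A_T(l_0),\ \varphi_T(\alpha)\ge p,\\ \mathbf Q(T,l_0,\lambda):&\quad\min V_{T,\lambda}(\alpha)\ \text{ subject to }\alpha\in\mathcal A_T(l_0),\\ \hat{\mathbf Q}(T,\lambda):&\quad\min V_{T,\lambda}(\alpha)\ \text{ subject to }\alpha\in\mathcal A_T.\end{aligned}$$
For $T\ge n$, let $p_{\max}(T)$ be the maximum of $\varphi_T$ on $\mathcal A_T(l_0)$. It is attained because $F$ is bounded.

Prékopa's theorem [11] says that integrating a log-concave function over some of its variables gives a log-concave function. Hence $\Phi_T$ is convex. It is also finite and nonnegative. Since $J_T$ is strongly convex, the Karush–Kuhn–Tucker theorem gives the following, compare [9, Theorem 3.5].

**Lemma 2.1.** *If $0<p<p_{\max}(T)$, then $\mathbf P(T,l_0,p)$ has a unique solution $\alpha$. There is $\lambda\in(0,1]$ such that $\alpha$ solves $\mathbf Q(T,l_0,\lambda)$, and $\varphi_T(\alpha)=p$ if $\lambda<1$.*

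We call such a $\lambda$ a *weight* of $\mathbf P(T,l_0,p)$.

Norms of vectors and paths are Euclidean. A path is *$R$-bounded* if $\|\alpha_t\|\le R$ for all $t$, and $a\mathbf 1$ is the constant path with value $a$. We put
$$d(t)=\min\{t,T-t\},\qquad Du=(u_1,\ u_2-Au_1,\ \dots,\ u_T-Au_{T-1}).$$
Constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. They depend on the data and on the bounds named in each statement, but never on $T$ or $t$.

## 3. Turnpike properties for the optimal states and controls

### 3.1. The probability function for long time horizons

We first study the process $Z$ conditioned on $Z_t\in F_t:=F-\alpha_t$ for $1\le t\le T$. Fix a closed ball $\mathcal B$ that contains all $F_t$. The constants below depend on $\alpha$ only through $\mathcal B$.

A *word* is a finite, possibly empty, sequence $w$ of points of $\mathcal B$, and $wz$ denotes $w$ followed by $z$. For a function $h$ on words and $k\ge0$, let $\operatorname{var}_kh$ be the supremum of $|h(w)-h(w')|$ over words whose last $k$ letters agree. The two words may have different lengths. In particular, $\operatorname{var}_0h$ is the oscillation of $h$.

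Put $U(\emptyset)=0$ and $U(z_1,\dots,z_t)=g_t(z_1,z_2-Az_1,\dots,z_t-Az_{t-1})$. The density of $(Z_1,\dots,Z_T)$ is $\exp\sum_tU(z_1,\dots,z_t)$. Summing the inequalities in (N) and using the continuity of $g_1$, we get
$$|U|\le C,\qquad \operatorname{var}_kU\le C\theta^k.$$
Define $\psi_T=1$ and, for all words $w$ and all $z\in\mathcal B$,
$$\psi_{t-1}(w)=\int_{F_t}e^{U(wz)}\psi_t(wz)\,dz,\qquad \pi_t(w,z)=\frac{e^{U(wz)}\psi_t(wz)}{\psi_{t-1}(w)},$$
$$(P_th)(w)=\int_{F_t}\pi_t(w,z)h(wz)\,dz.$$
Then $\psi_0(\emptyset)=\varphi_T(\alpha)$, and the $\pi_t$ are the transition densities of the conditioned process. We have $\operatorname{var}_k\ln\psi_t\le\sum_{i\ge1}\operatorname{var}_{k+i}U\le C\theta^k$, and all $F_t$ have the same volume. Hence there is $L_1>0$ with
$$C^{-1}\le\pi_t\le C,\qquad \operatorname{var}_k\ln\pi_t(\cdot,z)\le L_1\theta^k.\tag{2}$$

The next lemma is a version of the coupling estimate in [3].

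**Lemma 3.1.** *If $\operatorname{var}_kh\le K\theta^k$ for all $k\ge0$, then $\operatorname{var}_0(P_{s+1}\cdots P_th)\le CK\rho^{t-s}$ for $0\le s\le t\le T$.*

**Proof.** Let $w,w'$ agree in their last $k$ letters, and put $\kappa_k=e^{-L_1\theta^k}$. By (2), $\pi_t(w',\cdot)\ge\kappa_k\pi_t(w,\cdot)$. Separating this common part of mass $\kappa_k$ gives
$$\operatorname{var}_k(P_th)\le\kappa_k\operatorname{var}_{k+1}h+(1-\kappa_k)\operatorname{var}_0h.$$
Let $L_2=2L_1/(1-\theta)$, $\tau=(1+\theta)/2$ and $\delta_k=1-e^{-L_2\theta^k}$. Then $L_1+L_2\theta=\tau L_2$. So if $\operatorname{var}_kh\le\delta_k$ for all $k$, then
$$\operatorname{var}_k(P_th)\le\kappa_k\delta_{k+1}+1-\kappa_k=1-e^{-\tau L_2\theta^k}\le\rho\,\delta_k,\qquad \rho:=\sup_{0<x\le L_2}\frac{1-e^{-\tau x}}{1-e^{-x}}<1.$$
Since $\delta_0\theta^k\le\delta_k\le1$, iteration proves the claim. □

For $z\in\mathcal B$, let $q_t(z)$ be the density of $Z$ at $z_t=z$, integrated over $z_i\in F_i$ for all $i\ne t$ and divided by $\varphi_T(\alpha)$. Define $q_{st}(z',z)$ in the same way, with $z_s=z'$ and $z_t=z$ fixed. Then
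$$q_t(z)=\big(P_1\cdots P_{t-1}\pi_t(\cdot,z)\big)(\emptyset).\tag{3}$$
For $s<t$, both $q_t(z)$ and $q_{st}(z',z)/q_s(z')$ are averages of values of the function $P_{s+1}\cdots P_{t-1}\pi_t(\cdot,z)$. By (2), Lemma 3.1 and symmetry,
$$C^{-1}\le q_t\le C,\qquad |q_{st}(z',z)-q_s(z')q_t(z)|\le C\rho^{|t-s|}\quad(s\ne t,\ z,z'\in\mathcal B).\tag{4}$$

**Lemma 3.2.** *The function $\Phi_T$ is continuously differentiable. For $R$-bounded paths $\alpha,\alpha'$ we have $\|\nabla_t\Phi_T(\alpha)\|\le C$ and*
$$\nabla\Phi_T(\alpha)-\nabla\Phi_T(\alpha')=M(\alpha-\alpha'),\qquad\|M_{st}\|\le C\rho^{|s-t|},\tag{5}$$
*with a symmetric block matrix $M\succeq0$. If $\Phi_T-c\|D\cdot\|^2$ is convex, then $M$ can be chosen with $\langle Mv,v\rangle\ge2c\|Dv\|^2$ for all $v$.*

**Proof.** We work with $(R+1)$-bounded paths. Choose $\mathcal B$ to contain the unit neighbourhood of every $F-a$ with $\|a\|\le R+1$.

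The function $\varphi_T(\alpha)q_t$ does not depend on $\alpha_t$, and it is log-concave by Prékopa's theorem. By (4), the concave function $\ln q_t$ is uniformly bounded on $\mathcal B$. Hence $q_t$ is uniformly Lipschitz on the ball whose radius is smaller by one.

Now $\varphi_T(\alpha)$ is the integral of $(\varphi_Tq_t)(y-\alpha_t)$ over $y\in F$. Differentiating and applying the divergence theorem, we obtain
$$\nabla_t\Phi_T(\alpha)=\int_{\partial F}q_t(y-\alpha_t)\,\nu(y)\,dS(y)\qquad(1\le t\le T),\tag{6}$$
where $\nu$ is the outer normal. (See [18] for surface formulas of this type.) Also $\nabla_0\Phi_T=0$. A finite convex function with all partial derivatives is $C^1$, and (4) bounds (6).

Suppose that $\alpha'$ differs from $\alpha$ only at one index $s\ge1$, and mark its quantities by primes. The gradient bound gives $|\ln(\varphi_T/\varphi_T')|\le C\|\alpha_s-\alpha_s'\|$. We claim that
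$$\|\nabla_t\Phi_T(\alpha)-\nabla_t\Phi_T(\alpha')\|\le C\rho^{|s-t|}\|\alpha_s-\alpha_s'\|.\tag{7}$$
For $s=t$ this follows from (6), the identity $q_t'=q_t\varphi_T/\varphi_T'$ and the Lipschitz bound for $q_t$. For $s\ne t$ we have
$$q_t'(z)-q_t(z)=\frac{\varphi_T}{\varphi_T'}\int_{F_s'}\big(q_{st}(z',z)-q_s(z')q_t(z)\big)\,dz'.$$
The same integral over $F_s$ vanishes. The symmetric difference of $F_s$ and $F_s'$ has volume at most $C\|\alpha_s-\alpha_s'\|$. So (4) and (6) give (7).

Finally, mollify $\Phi_T$ and integrate the Hessian of the mollification along the segment from $\alpha'$ to $\alpha$. By (7) and convexity, the resulting matrices satisfy all the stated bounds. Any cluster point, as the mollification radius tends to zero, serves as $M$. □

We shall also need to vary the initial state while keeping the controls. Put
$$\chi_T(y_0,\alpha)=\int_{F^T}f_T\Big(\big(y_t-Ay_{t-1}-\alpha_t+A\alpha_{t-1}\big)_{t=1}^T\Big)\,dy_1\cdots dy_T.$$
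This function is jointly log-concave, and $\varphi_T(\alpha)=\chi_T(\alpha_0,\alpha)$. The point $y_0$ enters only the first argument of $f_T$. So (N) implies
$$\chi_T(y_0,\alpha)\le C\chi_T(y_0',\alpha)\qquad(\alpha\ R\text{-bounded},\ \|y_0\|,\|y_0'\|\le R).\tag{8}$$

**Lemma 3.3.** *The* exit rate
$$\Lambda(a)=\lim_{T\to\infty}\frac1T\Phi_T(a\mathbf 1)$$
*exists for every $a\in\mathbb R^n$. It is nonnegative and convex, has a locally Lipschitz gradient, and depends only on $(I-A)a$. For $\|a\|\le R$ and $R$-bounded $\alpha$,*
$$|\Phi_T(\alpha)-T\Lambda(a)|\le C\Big(1+\sum_{t=1}^T\|\alpha_t-a\|\Big),\tag{9}$$
$$\|\nabla_t\Phi_T(a\mathbf 1)-\nabla\Lambda(a)\|\le C\rho^{d(t)}.\tag{10}$$

**Proof.** Take $F_t=F-a$ for all $t$, and indicate the horizon by a superscript. Then $\psi_t^T$, $\pi_t^T$ and $P_t^T$ depend only on $T-t$.

The function $\ln\psi_T^{T+T'}$ has bounded oscillation, and its value at the empty word is $-\Phi_{T'}(a\mathbf 1)$. Hence $|\Phi_{T+T'}-\Phi_T-\Phi_{T'}|\le C$ on the constant path. By Fekete's lemma the limit exists and $|\Phi_T(a\mathbf 1)-T\Lambda(a)|\le C$. The gradient bound in Lemma 3.2 gives (9). Convexity passes to the limit, and (8) shows that $\Lambda$ depends only on $(I-A)a$.

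To prove (10), let $h=P_1^T\cdots P_{t-1}^T\pi_t^T(\cdot,z)$. By (3), $q_t^T(z)=h(\emptyset)$, while $q_{t+1}^{T+1}(z)$ is an average of $h$ over words with one letter. Lemma 3.1 gives
$$|q_{t+1}^{T+1}-q_t^T|\le C\rho^t.$$
Next, put $G_t=P_{t+1}^T\cdots P_T^T\psi_T^{T+1}$. Backward induction shows $\psi_t^{T+1}=\psi_t^TG_t$. Hence $q_t^{T+1}(z)/q_t^T(z)$ is a quotient of two averages of $G_t$. We have $C^{-1}\le G_t\le C$, and $\operatorname{var}_0G_t\le C\rho^{T-t}$ by Lemma 3.1. Therefore
$$|q_t^{T+1}-q_t^T|\le C\rho^{T-t}.$$
By (6), these two estimates show that $\nabla_t\Phi_T(a\mathbf 1)$ has a limit $\Gamma(a)$ as $t,T-t\to\infty$, with error at most $C\rho^{d(t)}$. So the gradients of $a\mapsto T^{-1}\Phi_T(a\mathbf 1)$ converge locally uniformly to $\Gamma$. They are uniformly locally Lipschitz by (5). Thus $\nabla\Lambda=\Gamma$, and all claims follow. □

We can now define the static problem. Put
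$$\mathcal S=\{a:(I-A)a\in\operatorname{ran}B\},\qquad j(a)=\|a\|^2+\gamma\|(I-A)a\|^2,\qquad r_{\min}=\inf_{\mathcal S}\Lambda.$$
The steady control $x(a)$ for $a\in\mathcal S$ is given by $Bx(a)=(I-A)a$. For $r>r_{\min}$, let $a^r$ be the unique solution of
$$\mathbf S(r):\quad\min j(a)\ \text{ subject to }a\in\mathcal S,\ \Lambda(a)\le r.$$
For $\lambda\in(0,1]$, let $a(\lambda)$ be the unique minimizer of $\lambda j+(1-\lambda)\Lambda$ on $\mathcal S$. Neither point depends on $T$ or $l_0$.

### 3.2. An exponential turnpike for the penalized problems

Let $T\ge2n$ and $a\in\mathcal S$. By controllability there is $\sigma\in\mathcal A_T(l_0)$ with $\sigma_t=a$ for $n\le t\le T-n$ and $\|\sigma_t\|\le C(\|a\|+\|l_0\|)$ for all $t$. We call $\sigma$ a *bridge through $a$*. A bridge through a static minimizer violates the optimality condition only in two boundary layers.

**Lemma 3.4.** *Let $\lambda\in[0,1]$, let $a$ minimize $\lambda j+(1-\lambda)\Lambda$ on $\mathcal S$, and let $\|a\|,\|l_0\|\le R$. For a bridge $\sigma$ through $a$ there is $b$ with $\|b_t\|\le C\rho^{d(t)}$ and*
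$$\langle\nabla V_{T,\lambda}(\sigma),v\rangle=\langle b,v\rangle\qquad(v\in\mathcal A_T).$$

**Proof.** Put $g=\lambda\nabla j(a)+(1-\lambda)\nabla\Lambda(a)$. We have $\nabla_tJ_T(a\mathbf 1)=\nabla j(a)$ for $0<t<T$. Together with (5) and (10), this gives $\|\nabla_tV_{T,\lambda}(\sigma)-g\|\le C\rho^{d(t)}$.

Since $g\perp\mathcal S$, we can write $g=(I-A)^\top\eta$ with $\eta\perp\operatorname{ran}B$ and $\|\eta\|\le C$. For $v\in\mathcal A_T$,
$$\sum_{t=0}^T\langle g,v_t\rangle=\langle\eta,v_0-Av_T\rangle+\sum_{t=1}^T\langle\eta,v_t-Av_{t-1}\rangle=\langle\eta,v_0-Av_T\rangle.$$
So the constant part $g$ contributes only to $b_0$ and $b_T$. □

**Lemma 3.5.** *Let $T\ge2n$, and let $\mathcal L$ be $\mathcal A_T$ or $\mathcal A_T(0)$. Assume that $\|M_{st}\|\le K\rho^{|s-t|}$, $\|b_t\|\le K\rho^{d(t)}$ and $\langle Mv,v\rangle\ge c\|v\|^2$ on $\mathcal L$. If $u\in\mathcal L$ satisfies $\langle Mu,v\rangle=\langle b,v\rangle$ for all $v\in\mathcal L$, then $\|u_t\|\le C\rho_1^{d(t)}$. Here $C$ and $\rho_1<1$ depend only on $K,\rho,c,A,B$.*

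**Proof.** For $0<\kappa\le\frac12|\ln\rho|$, let $\omega_t=\exp(\kappa\max\{d(t)-n,0\})$ and $\Omega=\operatorname{diag}(\omega_tI)$. We have $|\ln\omega_s-\ln\omega_t|\le\kappa|s-t|$. Bounding row and column sums gives $\|M\|\le C$ and
$$\|\Omega M\Omega^{-1}-M\|\le K\sum_{k\in\mathbb Z}\rho^{|k|}(e^{\kappa|k|}-1)\le C\kappa.\tag{11}$$

Multiplication by $\Omega$ does not preserve $\mathcal L$, so we correct it. By controllability there is $G$ such that $A_0=A+BG$ satisfies $A_0^n=0$. For $i=1,2$ define
$$y_0^{(i)}=0,\qquad y_t^{(i)}=A_0y_{t-1}^{(i)}-(\omega_t^i-\omega_{t-1}^i)Au_{t-1},\qquad v^{(i)}=\Omega^iu+y^{(i)}.$$
Then
$$v_t^{(i)}-Av_{t-1}^{(i)}=\omega_t^i(u_t-Au_{t-1})+BGy_{t-1}^{(i)}\in\operatorname{ran}B.$$
Since $\omega_t=1$ for $t\ge T-n$, also $y_T^{(i)}=0$. Thus $v^{(i)}\in\mathcal L$.

Put $X=\|\Omega u\|$. By nilpotency, $\|y_t^{(i)}\|\le C\kappa\,\omega_t^i\sum_{k=1}^{\min\{n,t\}}\|u_{t-k}\|$. Hence
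$$\|v^{(1)}-\Omega u\|+\|\Omega^{-1}v^{(2)}-\Omega u\|\le C\kappa X.$$
With (11) we obtain
$$\langle Mu,v^{(2)}\rangle=\langle(\Omega M\Omega^{-1})\Omega u,\Omega^{-1}v^{(2)}\rangle\ge\langle Mv^{(1)},v^{(1)}\rangle-C\kappa X^2\ge(c-C\kappa)X^2.$$
On the other hand, $\langle b,v^{(2)}\rangle\le\|\Omega b\|\,\|\Omega^{-1}v^{(2)}\|\le CX$. For a small fixed $\kappa$ we get $X\le C$, which is the claim with $\rho_1=e^{-\kappa}$. □

**Theorem 3.6.** *Assume (S) and (N), and let $\lambda_0\in(0,1]$ and $R_0>0$. There are $C$ and $\rho<1$ such that, for $T\ge2n$, $\|l_0\|\le R_0$ and $\lambda\in[\lambda_0,1]$, the solutions $\alpha$ of $\mathbf Q(T,l_0,\lambda)$ and $\hat\alpha$ of $\hat{\mathbf Q}(T,\lambda)$ satisfy*
$$\|\alpha_t-a(\lambda)\|+\|\hat\alpha_t-a(\lambda)\|\le C\rho^{d(t)}\qquad(0\le t\le T).$$

**Proof.** Comparison with $0\in\mathcal S$ gives $\lambda_0\|a(\lambda)\|^2\le\Lambda(0)$. Let $\sigma$ be a bridge through $a(\lambda)$, and take $b$ from Lemma 3.4. Put either $u=\alpha-\sigma$ and $\mathcal L=\mathcal A_T(0)$, or $u=\hat\alpha-\sigma$ and $\mathcal L=\mathcal A_T$. By optimality,
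$$\langle\nabla V_{T,\lambda}(\sigma+u)-\nabla V_{T,\lambda}(\sigma),v\rangle=-\langle b,v\rangle\qquad(v\in\mathcal L).$$
Taking $v=u$ gives $2\lambda_0\|u\|^2\le\|b\|\,\|u\|$, so $\|u\|\le C$.

Thus $\sigma$ and $\sigma+u$ are $R$-bounded with a uniform $R$, and Lemma 3.2 applies. The Hessian of $J_T$ is block tridiagonal, uniformly bounded and at least $2I$. So the left side above equals $\langle Mu,v\rangle$, where $M\succeq2\lambda_0I$ has exponentially decaying blocks. Lemma 3.5 finishes the proof. □

### 3.3. The turnpike for the problem with the probabilistic constraint

We come to the main result. The constraint may be active or inactive.

**Theorem 3.7.** *Assume (S) and (N), and let $\varepsilon,R_0>0$. There are $T_0$, $C$, $\rho<1$ and $\lambda_0>0$ with the following property. Let $T\ge T_0$, $\|l_0\|\le R_0$ and*
$$p=e^{-r_TT}\quad\text{with}\quad r_T\ge r_{\min}+\varepsilon.\tag{12}$$
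*Then $p<p_{\max}(T)$, and every weight $\lambda$ of $\mathbf P(T,l_0,p)$ is at least $\lambda_0$. The solutions $\alpha$ of $\mathbf P(T,l_0,p)$ and $\hat\alpha$ of $\hat{\mathbf Q}(T,\lambda)$ satisfy*
$$\|\alpha_t-a(\lambda)\|+\|\alpha_t-\hat\alpha_t\|\le C\rho^{d(t)}.\tag{13}$$
*For every $r\ge r_{\min}+\varepsilon$, and in particular for $r=r_T$,*
$$\|\alpha_t-a^r\|\le C\Big(\rho^{d(t)}+\frac1T+|r_T-r|\Big).\tag{14}$$
*The optimal controls obey the same bounds, with $x(a(\lambda))$, $\hat x_t$ and $x(a^r)$ as the reference values.*

**Proof.** Fix $a^\circ\in\mathcal S$ with $\Lambda(a^\circ)\le r_{\min}+\varepsilon/4$, and let $\sigma$ be a bridge through $a^\circ$. By (9), $\Phi_T(\sigma)\le T(r_T-\varepsilon/2)$ for large $T$. Hence $p<p_{\max}(T)$. For $\mu=(1-\lambda)/\lambda$, Lemma 2.1 gives
$$0\le J_T(\alpha)\le J_T(\sigma)+\mu\big(\Phi_T(\sigma)-Tr_T\big)\le CT-\mu T\varepsilon/2.\tag{15}$$
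So $\mu\le C$, and Theorem 3.6 proves (13). By (9) and (13),
$$\Lambda(a(\lambda))\le r_T+\frac CT,\qquad\text{and}\qquad\Lambda(a(\lambda))\ge r_T-\frac CT\ \text{ if }\lambda<1.\tag{16}$$

The point $a^\circ$ is also a Slater point for $\mathbf S(r)$. Hence $a^r$ minimizes $j+\mu^*\Lambda$ on $\mathcal S$ for some $\mu^*\in[0,C]$, and $\Lambda(a^r)=r$ if $\mu^*>0$. If $\mu^*=\mu$, then $a^r=a(\lambda)$ and (14) follows.

Otherwise, denote the two multipliers by $\mu_1<\mu_2$ and the corresponding minimizers by $a_1,a_2$. These points are uniformly bounded. Since $\mu_2>0$, (16) gives
$$\Lambda(a_1)\le\max\{r,r_T\}+\frac CT,\qquad\Lambda(a_2)\ge\min\{r,r_T\}-\frac CT.$$
Adding the strong convexity inequalities at the two minimizers, we find
$$2\|a_1-a_2\|^2\le(\mu_2-\mu_1)\big(\Lambda(a_1)-\Lambda(a_2)\big)\le(\mu_2-\mu_1)\Big(|r_T-r|+\frac CT\Big).\tag{17}$$
For large $T$ we have $\Lambda(a_2)\ge\Lambda(a^\circ)+\varepsilon/2$. By convexity, $v=a_2-a^\circ\in\mathcal S$ then satisfies $\langle\nabla\Lambda(a_2),v\rangle\ge\varepsilon/2$. Testing both optimality conditions with $v$ and subtracting yields
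$$(\mu_2-\mu_1)\frac\varepsilon2\le\big\langle\nabla j(a_1)-\nabla j(a_2)+\mu_1(\nabla\Lambda(a_1)-\nabla\Lambda(a_2)),v\big\rangle\le C\|a_1-a_2\|.$$
Inserting this in (17) gives $\|a(\lambda)-a^r\|\le C(|r_T-r|+1/T)$, which proves (14).

The bounds for the controls follow from $Bx_t=\alpha_t-A\alpha_{t-1}$ and the injectivity of $B$. □

### 3.4. Discussion of the assumptions

We now verify (N) in the cases (I) and (G). Then we show that in these cases the levels of [9] satisfy (12).

The decay of the inverse covariance used below is a known fact [10]. The convexity statement uses the splitting of a Gaussian vector familiar from [1] and the convolution argument of Brascamp and Lieb [2].

**Proposition 3.8.** *Each of (I) and (G) implies (N). Under (G) there is $c>0$ such that $\Phi_T-c\|D\cdot\|^2$ is convex for all $T$. Consequently $a\mapsto\Lambda(a)-c\|(I-A)a\|^2$ is convex.*

**Proof.** Under (I), $g_k(e_1,\dots,e_k)=\ln f_1(e_k)$, so (N) is clear.

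Assume (G). Then $c_\Sigma I\preceq\Sigma_k\preceq CI$. Put $H=\Sigma_k^{-1}$. Estimate (11), applied to $\Sigma_k$ with the weights $\omega_t=e^{\kappa|t-s|}$, shows that $\|\Omega H\Omega^{-1}\|\le2/c_\Sigma$ for a small fixed $\kappa$. Hence $\|H_{ts}\|\le C\rho^{|t-s|}$. Moreover,
$$g_k(e)=\tfrac12\ln\det\big(H_{kk}/2\pi\big)-\tfrac12\big\langle H_{kk}^{-1}(He)_k,(He)_k\big\rangle,\qquad cI\preceq H_{kk}\preceq CI.$$
Index $\tilde H=\Sigma_{k+1}^{-1}$ by $0,\dots,k$. By stationarity and the Schur complement formula, $H_{kt}=\tilde H_{kt}-\tilde H_{k0}\tilde H_{00}^{-1}\tilde H_{0t}$. Therefore
$$\|\tilde H_{k0}\|+\sum_{t=1}^k\|\tilde H_{kt}-H_{kt}\|\le C\rho^k,$$
and (N) follows.

For the convexity, regard $D$ as an invertible matrix on $\mathbb R^{nT}$, of norm at most $1+\|A\|$. The covariance $\Xi=D^{-1}\Sigma_TD^{-\top}$ of $(Z_1,\dots,Z_T)$ satisfies $\Xi\succeq2\tau^2I$ with $\tau>0$ independent of $T$. Write $Z=Z'+\tau W$ in law, where $W$ is standard Gaussian and $Z'$ is an independent Gaussian vector with covariance $\Xi'=\Xi-\tau^2I$. Then
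$$\varphi_T(\alpha)=\mathbb E\prod_{t=1}^Th(\alpha_t+Z_t'),\qquad h(y)=\mathbb P(y+\tau W_1\in F).$$
Differentiation gives $-\nabla^2\ln h(y)=\tau^{-2}I-\tau^{-4}\operatorname{Cov}Y$, where $Y$ has the law $\mathcal N(y,\tau^2I)$ conditioned on $F$.

For a unit vector $v$, the law of $\langle v,Y\rangle$ has a log-concave density relative to $\mathcal N(0,\tau^2)$. By Caffarelli's contraction theorem [4], any such law is the image of $\mathcal N(0,\tau^2)$ under a 1-Lipschitz map. Here the law is supported in an interval of length $\operatorname{diam}F$. So for independent $X,X'\sim\mathcal N(0,\tau^2)$,
$$\operatorname{Var}\langle v,Y\rangle\le\tfrac12\,\mathbb E\big[\min\{|X-X'|,\operatorname{diam}F\}^2\big]<\tau^2.$$
Thus $-\nabla^2\ln h\succeq c_0I$ on $\mathbb R^n$ for some $c_0>0$.

It follows that $\varphi_T(\alpha)$ is the integral over $y\in\mathbb R^{nT}$ of a log-concave function of $y$ times $e^{-Q(y,\alpha)/2}$, where
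$$Q(y,\alpha)=c_0\|y\|^2+\langle\Xi'^{-1}(y-\alpha),y-\alpha\rangle$$
and $\alpha$ stands for $(\alpha_1,\dots,\alpha_T)$. The minimum of $Q$ over $y$ is $\langle(c_0^{-1}I+\Xi')^{-1}\alpha,\alpha\rangle$. Since $c_0^{-1}I+\Xi'\preceq C\Xi$ and $\Xi^{-1}=D^\top\Sigma_T^{-1}D$, this minimum is at least $2c\|D\alpha\|^2$. So the quadratic form $Q-2c\|D\alpha\|^2$ is nonnegative, hence convex. Prékopa's theorem shows that $\Phi_T-c\|D\cdot\|^2$ is convex. Restricting to constant paths and letting $T\to\infty$ gives the last claim. □

Let $\Pi_-,\Pi_0,\Pi_+$ be the spectral projections of $A$ for the eigenvalues inside, on and outside the unit circle. For $u\in\mathcal A_T(0)$ and each of these projections $\Pi$,
$$\Pi u_t=\sum_{s=1}^tA^{t-s}\Pi(Du)_s.$$
For $\Pi_0$ and $\Pi_+$ we also have
$$\Pi u_t=-\sum_{s=t+1}^TA^{t-s}\Pi(Du)_s,$$
where the inverse is taken on the range of $\Pi$. Use the first formula for $\Pi_-$, the second for $\Pi_+$, and the shorter sum for $\Pi_0$. This gives, for $u\in\mathcal A_T(0)$,
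$$\|u_t\|\le C(1+d(t))^n\|Du\|,\qquad\text{and}\qquad\|u\|\le C\|Du\|\ \text{ if }\Pi_0=0.\tag{18}$$

**Proposition 3.9.** *Assume (S) and either (I) or (G). Then $r_{\min}$ is attained, and*
$$|\ln p_{\max}(T)+Tr_{\min}|\le C\qquad(T\ge2n,\ \|l_0\|\le R_0).$$

**Proof.** Put $w=(I-A)a$. Under (I), the Markov property gives
$$\Lambda(a)\ge-\ln\sup_{y\in F}\mathbb P(Ay+w+\xi_1\in F),$$
which tends to infinity with $\|w\|$. Under (G), $\Lambda$ is a strongly convex function of $w$. In both cases $\Lambda$ has a minimizer $a_*$ on $\mathcal S$.

Let $\sigma$ be a bridge through $a_*$. By (9), $|\Phi_T(\sigma)-Tr_{\min}|\le C$, which bounds $p_{\max}(T)$ from below. For the upper bound, let $\alpha\in\mathcal A_T(l_0)$ be arbitrary and put $u=\alpha-\sigma$. Convexity and Lemma 3.4 with $\lambda=0$ give
$$\Phi_T(\alpha)\ge Tr_{\min}-C-C\sum_{t=0}^T\rho^{d(t)}\|u_t\|.\tag{19}$$

Under (G) we may add $c\|Du\|^2$ to the right side. By (18) the sum is at most $C\|Du\|$. Hence $\Phi_T(\alpha)\ge Tr_{\min}-C$.

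Under (I), let $\sigma'\in\mathcal A_T(-l_0)$ be a bridge through $a_*$. Put $\alpha'=(\alpha+\sigma')/2\in\mathcal A_T(0)$ and
$$\chi=\inf_{y\in F\cup\{0\}}\chi_T(y,\alpha').$$
Repeat the closed path $\alpha'$ periodically $k$ times. By the Markov property, the resulting path has probability $\varphi_{kT}\ge\chi^k$. It is bounded independently of $k$, so (19) with horizon $kT$ and initial state $0$ gives $\varphi_{kT}\le C(\alpha')e^{-kTr_{\min}}$. Letting $k\to\infty$, we obtain $\chi\le e^{-Tr_{\min}}$.

On the other hand, log-concavity, (8) and (9) yield, for $y\in F\cup\{0\}$,
$$\chi_T(y,\alpha')^2\ge\chi_T(l_0,\alpha)\,\chi_T(2y-l_0,\sigma')\ge c\,\varphi_T(\alpha)\,e^{-Tr_{\min}}.$$
Therefore $\varphi_T(\alpha)\le Ce^{-Tr_{\min}}$. □

We obtain the announced strengthening of [9, Theorem 3.8].

**Theorem 3.10.** *Assume (S) and either (I) or (G). Let $\zeta\in(0,1)$, $R_0>0$ and $p_T=\zeta^Tp_{\max}(T)$. Put $\bar a=a^r$ with $r=r_{\min}+|\ln\zeta|$. There are $T_0$, $C$ and $\rho<1$ such that the following holds for $T\ge T_0$ and $\|l_0\|\le R_0$. If $\alpha$ solves $\mathbf P(T,l_0,p_T)$, $\lambda_T$ is a weight of this problem and $\hat\alpha$ solves $\hat{\mathbf Q}(T,\lambda_T)$, then*
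$$\|\alpha_t-\hat\alpha_t\|\le C\rho^{d(t)},\qquad\|\alpha_t-\bar a\|\le C\Big(\rho^{d(t)}+\frac1T\Big).\tag{20}$$
*In particular, $\sum_t\|\alpha_t-\hat\alpha_t\|+\sum_t\|\alpha_t-\bar a\|\le C$. The corresponding bounds hold for the controls.*

**Proof.** By Proposition 3.9, $r_T=-T^{-1}\ln p_T$ satisfies $|r_T-r|\le C/T$. Apply Theorem 3.7 with $\varepsilon=|\ln\zeta|/2$. □

For other noise satisfying (N), the first estimate in (20) remains valid if the probability-maximizing paths are uniformly bounded, as assumed in the proof of [9, Lemma 3.7]. Indeed, such a path can replace $\sigma$ in (15).

### 3.5. Probability levels up to the maximal one

If the level approaches $p_{\max}(T)$, the weight may tend to zero. In the Gaussian case, Proposition 3.8 can then supply the missing strong convexity.

**Theorem 3.11.** *Assume (S) and (G), and suppose that $A$ has no eigenvalue of modulus one. Then $\Lambda$ is strongly convex, so $a(0)$ and $a^{r_{\min}}=a(0)$ are well defined. For every $R_0>0$ there are $C$ and $\rho<1$ with the following property. For $T\ge2n$, $\|l_0\|\le R_0$ and every $p\in(0,p_{\max}(T)]$, the solution $\alpha$ of $\mathbf P(T,l_0,p)$ satisfies*
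$$\|\alpha_t-a(\lambda)\|\le C\rho^{d(t)}\qquad(0\le t\le T)$$
*for some $\lambda\in[0,1]$. Moreover,*
$$\sum_{t=0}^T\|\alpha_t-a^r\|^2\le C,\qquad r=\max\{r_{\min},-T^{-1}\ln p\}.$$
*The corresponding bounds hold for the controls.*

**Proof.** Since $I-A$ is invertible, Proposition 3.8 shows that $\lambda j+(1-\lambda)\Lambda$ is strongly convex, uniformly in $\lambda\in[0,1]$. So the points $a(\lambda)$ are uniformly bounded. By Proposition 3.8 and (18), $V_{T,\lambda}$ is strongly convex along $\mathcal A_T(0)$, uniformly in $T$ and $\lambda$. By the last statement of Lemma 3.2, the matrix $M$ in the proof of Theorem 3.6 is uniformly coercive on $\mathcal A_T(0)$. That proof therefore applies to $\mathbf Q(T,l_0,\lambda)$ for all $\lambda\in[0,1]$.

If $p<p_{\max}(T)$, let $\lambda$ be a weight. If $p=p_{\max}(T)$, the only feasible path is the solution of $\mathbf Q(T,l_0,0)$, and we take $\lambda=0$. This proves the first estimate. As before it implies (16), which remains true with $r$ in place of $r_T=-T^{-1}\ln p$ because $\Lambda\ge r_{\min}$ on $\mathcal S$.

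Similarly, $a^r=a(\lambda^*)$ for some $\lambda^*\in[0,1]$, with $\Lambda(a^r)=r$ if $\lambda^*<1$. If $\lambda\ne\lambda^*$, denote these numbers by $\lambda_1<\lambda_2$ and put $a_i=a(\lambda_i)$. The affine function
$$s\mapsto s\big(j(a_2)-j(a_1)\big)+(1-s)\big(\Lambda(a_2)-\Lambda(a_1)\big)$$
is at least $c\|a_1-a_2\|^2$ at $\lambda_1$ and at most $0$ at $\lambda_2$. So it is nonincreasing. Evaluating it at $0$ and using $\lambda_1<1$, we get
$$c\|a_1-a_2\|^2\le\Lambda(a_2)-\Lambda(a_1)\le C/T.$$
Together with the first estimate, this proves the second. The controls are treated as in Theorem 3.7. □

## 4. Examples for the probabilistic turnpike

### 4.1. The reservoir model

Let $n=1$ and $A=B=1$, and assume (I) or (G). By Lemma 3.3, $\Lambda$ is constant. Hence the turnpike in Theorem 3.10 is the desired level $l^{(\delta)}$ itself.

More is true. By Theorem 3.6, (9) and Proposition 3.9, the solution of $\mathbf Q(T,l_0,1)$ satisfies $\varphi_T\ge c\,p_{\max}(T)$. So the constraint with level $\zeta^Tp_{\max}(T)$ is inactive for all large $T$.

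This applies to the correlated noise in [9, Section 4.2]. Its covariances have finite range, and their symbol is
$$0.05+0.06\cos s+0.03\cos2s=0.005+0.06\big(\cos s+\tfrac12\big)^2\ge0.005,$$
so (G) holds. The activity of the constraint in those computations, where $T\le100$ and $\zeta=0.99996$, is therefore an effect of the finite horizon.

### 4.2. The order 1/T is sharp

Let $n=1$, $A=0$, $B=1$ and $F=[-1,3]$, with i.i.d. standard normal noise. Then $\Phi_T(\alpha)=\sum_{t\ge1}\Lambda(\alpha_t)$, and $\Lambda$ is minimal at $1$. Choose $\zeta$ with $r=\Lambda(1)+|\ln\zeta|<\Lambda(0)$, so that $\Lambda(\bar a)=r$.

We have $-\ln p_{\max}(T)=(T-1)\Lambda(1)+\Lambda(0)$, and for large $T$ the constraint with level $\zeta^Tp_{\max}(T)$ is active. By symmetry and uniqueness, $\alpha_1=\dots=\alpha_{T-1}=:a_T$. Hence
$$\Lambda(a_T)=r+\frac{|\ln\zeta|}{T-1}.$$
So $|a_T-\bar a|\ge c/T$, and the term $1/T$ in (20) cannot be improved.

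### 4.3. Eigenvalues of modulus one

For the solution $\alpha$ of $\mathbf P(T,l_0,p_T)$ with fixed $l_0$, put
$$\Delta_T=\min_{a\in\mathbb R^n}\sum_{t=0}^T\|\alpha_t-a\|^2.$$
Under the assumptions of Theorem 3.7, 3.10 or 3.11, $\Delta_T$ is bounded.

**Proposition 4.1.** *Let $B=I$, and let the $\xi_t$ be i.i.d. standard Gaussian.*

*(a) For every $A$ with an eigenvalue of modulus one, there is a ball $F\ni0$ such that $\Delta_T\to\infty$ for $p_T=p_{\max}(T)$.*

*(b) Let $A=\operatorname{diag}(1,\frac12)$ and $F=[-1,3]^2$. Then $\Delta_T\to\infty$ for all levels $0<p_T\le p_{\max}(T)$ with $\ln(p_{\max}(T)/p_T)=o(T)$.*

**Proof.** Let $F$ be symmetric about a point $m$, and write $u=\alpha-m\mathbf 1$. Then
$$c\|Du\|^2\le\Phi_T(\alpha)-\Phi_T(m\mathbf 1)\le\tfrac12\|Du\|^2.\tag{21}$$
The lower bound follows from Proposition 3.8, because $\nabla\Phi_T(m\mathbf 1)=0$ by symmetry. The upper bound follows from symmetry and Jensen's inequality, applied to
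$$\varphi_T(\alpha)=e^{-\|Du\|^2/2}\,\mathbb E\big[\mathbf 1_{\{Z\in(F-m)^T\}}\,e^{\langle Du,DZ\rangle}\big].$$

Suppose that $Av=e^{i\vartheta}v$ and $m=\operatorname{Re}v\ne0$. We claim that $\|Du\|\to0$ implies $\Delta_T\to\infty$. Indeed, $u_t\to0$ for each fixed $t\ge1$. Since $u_T=-m$, we also have $\Pi_0u_{T-k}\to-\operatorname{Re}(e^{-ik\vartheta}v)$ for each fixed $k$.

Assume that $\sum_t\|\alpha_t-a_T\|^2\le K$ along a subsequence. The terms $t=1,\dots,N$ give $\limsup N\|a_T-m\|^2\le K$ for every $N$, so $a_T\to m$. The terms near $T$ then give
$$\sum_{k\ge0}\|\operatorname{Re}(e^{-ik\vartheta}v)\|^2\le\|\Pi_0\|^2K.$$
This is impossible, since $e^{-ik\vartheta}$ returns arbitrarily close to $1$ infinitely often. The claim follows.

(a) Choose $v$ and $m$ as above, and a ball $F\ni0$ centred at $m$. The path with $u_t=-\frac tT\operatorname{Re}(e^{i(t-T)\vartheta}v)$ for $t\ge1$ meets the terminal condition and has $\|Du\|^2\le\|v\|^2/T$. By (21), the maximizer of $\varphi_T$ satisfies $\|Du\|^2\le C/T$, and the claim applies.

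(b) Here $m=(1,1)$. Let $\lambda_T$ be a weight, with $\lambda_T=0$ if $p_T=p_{\max}(T)$. We first show that $\lambda_T\to0$.

Otherwise $\lambda_T\to\lambda>0$ along a subsequence. By Theorem 3.6, (9) and Proposition 3.9, $\Lambda(a(\lambda_T))\to r_{\min}$. A cluster point $a$ of $a(\lambda_T)$ then minimizes both $\Lambda$ and $\lambda j+(1-\lambda)\Lambda$ on $\mathbb R^2$. So $\nabla j(a)=0$, that is, $a=0$. But (21) gives $\Lambda(0)\ge\Lambda(m)+c\|(I-A)m\|^2>r_{\min}$, a contradiction.

The problem $\mathbf Q(T,l_0,\lambda_T)$ splits into two scalar problems. In the first one, $A=1$ and $m=1$. Compare its solution with the path $\max\{1-t/N,0\}$, $t\ge1$, for fixed $N\le T$. By (21),
$$(1-\lambda_T)\,c\,\|Du\|^2\le C\lambda_TN+\frac1{2N}.$$
Letting first $T$ and then $N$ tend to infinity gives $\|Du\|\to0$. The claim, applied to the first coordinate, finishes the proof. □

The matrices in (b) satisfy the assumptions of [9]. So even in that setting, no subexponential factor can replace $\zeta^T$ if a steady-state turnpike is to hold in general.

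## 5. Conclusion

For stationary noise with positive log-concave densities and exponentially fading memory, a joint probabilistic constraint acts over long horizons like a bound on the exit rate of a steady state. If the level leaves a fixed margin in this rate, the optimal expected states and controls have an exponential turnpike, which solves the static problem up to an error of order $1/T$. In the cases (I) and (G) this covers the levels of [9], with assumptions on the problem data alone. In case (G) no margin is needed if $A$ has no eigenvalue of modulus one.

Two questions remain open. For noise whose density vanishes somewhere, the lower bounds in (2) can fail, and another mixing argument is needed. For nonlinear dynamics, the convexity behind the bound on the optimal paths is lost.
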